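\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{Pruning golden games:\\ a short proof of the fragility formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a golden game two players alternate moves down a complete binary tree of depth $n$. Player~2 moves last, and each leaf is independently a win for Player~1 with probability $\varphi=(\sqrt5-1)/2$. Larsson and Babichenko found a recursive formula for the limit, as $n\to\infty$, of the probability that flipping at most $d$ payoffs can change the winner. We give a short, self-contained proof of their theorem, for every $d\ge1$. The key observation is that one step of backward induction turns a golden game into a shallower golden game, and never increases the number of flips needed. So the limit exists, and a single convolution identifies it. The same argument shows that the probability is at least $1-\varphi^{d+1}$ at every depth.
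\end{abstract}

\section{Introduction}
A random win-lose game is obtained by fixing a game tree and tossing a coin at each leaf to decide who wins there. Here the tree is complete and binary, of depth $n$, and the two players alternate, with Player~2 moving last. Both see all the coins before play begins. Larsson and Babichenko \cite{LB} call the game \emph{golden} if the coins are independent and each shows a win for Player~1 with probability $\varphi=\frac{\sqrt5-1}{2}$. At this bias the starting player wins with probability $\varphi$, whatever the depth.

The \emph{fragility} of a game is the least number of payoffs that must be flipped to change its winner. Let $F_n(d)$ be the probability that a golden game of depth $n$ has fragility at most $d$. The main theorem of \cite{LB} answers two questions.
\begin{enumerate}
\item For fixed $d$, does $F_n(d)$ converge as $n\to\infty$?
\item How can the limit $F(d)$ be computed?
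\end{enumerate}
The limit exists, and it is found by solving $d$ quadratic equations in succession; see Theorem~\ref{thm:main} and Table~\ref{tab:frag}. The purpose of this paper is to give a simpler proof.

\begin{table}[ht]
\centering
\caption{The formula of Theorem~\ref{thm:main}, evaluated and rounded. The last three entries differ slightly from those printed in \cite{LB}.}\label{tab:frag}
\vspace{2mm}
\begin{tabular}{c|ccccc}
$d$ & 1 & 2 & 3 & 4 & 5\\ \hline
$F(d)$ & $0.773$ & $0.972$ & $0.998$ & $1-5.7\times10^{-5}$ & $1-8.2\times10^{-7}$
\end{tabular}
\end{table}

For the first question, \cite{LB} argues from a system of nonlinear recurrences in $n$. There are four for each $d$, according to the winner and the parity of $n$, and they involve all smaller values of $d$.\footnote{All comparisons refer to the September 2019 arXiv version of \cite{LB}. Its convergence argument describes the sequences as decreasing. They start at $0$ and are in fact nondecreasing, so our argument also repairs that step.} We obtain convergence before writing down any recurrence. \emph{Prune} the game, by solving its last move and deleting the leaves. The result is again a golden game, and one flip in the original game causes at most one flip in the pruned one. Hence fragility is stochastically nondecreasing in the depth, which settles all $d$ at once.

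For the second question, \cite{LB} applies inclusion-exclusion to the ways of dividing $d$ flips between two subgames, with a counting lemma about pairs of such divisions. We treat fragility as an integer-valued random variable. The quantity to be computed is then the tail of a sum of two independent variables, and the convolution formula gives it directly. Neither the counting lemma nor inclusion-exclusion is needed. Finally, we look at every position from the side of the player to move, which removes the cases of parity.

\subsection{Related literature}
The closest work is \cite{LB}, which is the only earlier treatment of Theorem~\ref{thm:main} that we know. The theorem is due to its authors, and so is the idea of conditioning on the winners of the two subgames at the root. Our equations \eqref{eq:b} and \eqref{eq:a} are parity-free forms of their recurrences, and we derive them from scratch. Our contribution is the pruning argument for convergence, the evaluation by convolution, and a short check that the limit is positive and is the smaller root.

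The random game and its threshold $\varphi$ go back to Pearl \cite{Pearl}. Arieli and Babichenko \cite{AB} study random games on binary trees with more general payoffs. At a fixed point such as $\varphi$, the laws of the solved trees of different depths are consistent with each other. This fact is standard for recursive tree processes; see Aldous and Bandyopadhyay \cite{AlB} and, for minimax trees, Martin and Stasi\'nski \cite[Section~3]{MS}. We combine it with the fact that pruning does not increase Hamming distance.

In game-tree search, the number of leaves that must change in order to change the root is McAllester's \emph{conspiracy number} \cite{McA}. Its computation by sums and minima, as in \eqref{eq:D} below, is classical and also underlies proof-number search \cite{AMH}. Scoring a position for the player to move is the negamax convention; see Knuth and Moore \cite{KM}. None of the cited results is assumed in our proofs.

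\section{Model and main results}
A \emph{game of depth} $n\ge0$ is a vector $G\in\{0,1\}^{2^n}$, which lists the payoffs at the leaves of a complete binary tree from left to right. Payoff $1$ is a win for Player~1, and payoff $0$ is a win for Player~2. The leaves have height $0$. It is Player~1's turn at even heights and Player~2's turn at odd heights. In particular, Player~1 counts as the starting player of a game of depth $0$.

Put $w(G)=1$ if the starting player has a winning strategy in $G$, and $w(G)=0$ otherwise. The \emph{golden game} $G_n$ is the random game of depth $n$ whose payoffs are independent and equal to $1$ with probability $\varphi$. Note that $\varphi+\varphi^2=1$.

\begin{proposition}[\cite{Pearl,LB}]\label{pro:win}
For all $n\ge0$, $\Pr[w(G_n)=1]=\varphi$.
\end{proposition}

\begin{definition}
The \emph{fragility} $D(G)\ge1$ of a game $G$ is the least Hamming distance from $G$ to a game $G'$ of the same depth with $w(G')\ne w(G)$. For an integer $d\ge1$, the game is \emph{$d$-fragile} if $D(G)\le d$, and we write $F_n(d)=\Pr[D(G_n)\le d]$.
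\end{definition}

\begin{example}
At depth $2$, Player~1 chooses the left or the right pair of leaves, and Player~2 chooses a leaf from that pair. So Player~1 wins exactly when one of the pairs is $(1,1)$. Thus $D(1,1,0,1)=1$ and $D(1,1,1,1)=2$.
\end{example}

Throughout, sums over $r,s$ range over positive integers, and an empty sum is $0$.\footnote{So the second sum in $H(2)$ vanishes. The restatement in \cite[Section~3]{LB} gives this sum the value $C(1)=1$, which should read $C(1)=0$. The latter gives the value $F(2)\approx0.972$ reported there.}

\begin{theorem}[Larsson and Babichenko {\cite[Theorem~5]{LB}}]\label{thm:main}
For every integer $d\ge1$, the limit $F(d)=\lim_{n\to\infty}F_n(d)$ exists, and
\[
F(d)=1-\varphi\xi_d-\varphi^2\xi_d^2 .
\]
Here $\xi_d$ lies in $(0,1)$ and is the smaller root of $\varphi^3H(d)-x+2\varphi^2x^2$, where
\begin{equation}\label{eq:H}
H(d)=1-\sum_{r+s=d}(1-\xi_r^2)(1-\xi_s^2)+\sum_{r+s=d-1}(1-\xi_r^2)(1-\xi_s^2).
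\end{equation}
In particular, $H(1)=1$.
\end{theorem}

\begin{rem}
Since $H(d)$ involves only $\xi_1,\dots,\xi_{d-1}$, these conditions determine the sequence $(\xi_d)$. As in \cite{LB}, the proof also gives the conditional limits. The probability that $G_n$ is not $d$-fragile tends to $\xi_d$ given that the starting player wins, and to $\xi_d^2$ given that the starting player loses.
\end{rem}

A few more lines give a quantitative form of the statement $F(d)\to1$ in \cite[Proposition~7]{LB}. It is not needed for the theorem.

\begin{proposition}\label{pro:tail}
For all integers $n\ge0$ and $d\ge1$, $F_n(d)\ge F(d)\ge1-\varphi^{d+1}$.
\end{proposition}

\section{Proofs}
Each result is recalled before its proof. For a game $G$ of positive depth, let $G^L$ and $G^R$ be the subgames at the two children of the root. The opponent of the starting player starts in both, and wins $G$ exactly when he wins both. Therefore
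\begin{equation}\label{eq:w}
w(G)=1-w(G^L)\,w(G^R).
\end{equation}
At depth $0$, $w(G)$ is the payoff. For a game $G=(x_1,x_2,\dots)$ of depth $n+1$, define the \emph{pruned game}, of depth $n$, by
\[
\pi G=(1-x_1x_2,\ 1-x_3x_4,\ \dots).
\]

\begin{lemma}\label{lem:prune}
Every game $G$ of positive depth satisfies $w(\pi G)=w(G)$ and $D(\pi G)\le D(G)$. Moreover, $\pi G_{n+1}$ has the same distribution as $G_n$.
\end{lemma}
\begin{proof}
The rule \eqref{eq:w} is the same at every height, so $w(G)$ is computed by applying $\pi$ until one bit remains. Hence $w(\pi G)=w(G)$.

Choose $G'$ at distance $D(G)$ from $G$ with $w(G')\ne w(G)$. Then $w(\pi G')\neq w(\pi G)$. Each payoff affects only one coordinate of the pruned game, so $\pi G'$ is within distance $D(G)$ of $\pi G$. Hence $D(\pi G)\le D(G)$.

Finally, the coordinates of $\pi G_{n+1}$ are independent, and each equals $1$ with probability $1-\varphi^2=\varphi$.
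\end{proof}

\noindent{\bf Proposition~\ref{pro:win}.} {\it For all $n\ge0$, $\Pr[w(G_n)=1]=\varphi$.}
\begin{proof}
This holds for $n=0$, and by Lemma~\ref{lem:prune} the probability does not depend on $n$.
\end{proof}

\noindent{\bf Theorem~\ref{thm:main}.} {\it For every $d\ge1$, $F_n(d)\to1-\varphi\xi_d-\varphi^2\xi_d^2$, where $\xi_d\in(0,1)$ is the smaller root of $\varphi^3H(d)-x+2\varphi^2x^2$ and $H(d)$ is given by \eqref{eq:H}.}

\begin{proof}
Put
\[
a_n(d)=\Pr[D(G_n)>d\mid w(G_n)=1],\qquad b_n(d)=\Pr[D(G_n)>d\mid w(G_n)=0].
\]

\emph{The limit exists.} By Lemma~\ref{lem:prune},
\[
a_n(d)=\Pr[D(\pi G_{n+1})>d\mid w(G_{n+1})=1]\le a_{n+1}(d).
\]
So we may define $\xi_d=\lim_n a_n(d)$ for all $d\ge1$. We show that these numbers have the stated properties.

By \eqref{eq:w}, to change $w(G)$ from $0$ to $1$ we must change the winner of at least one of $G^L,G^R$. To change it from $1$ to $0$ we must make $w=1$ in both. The two subgames have disjoint sets of leaves, so
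\begin{equation}\label{eq:D}
D(G)=\begin{cases}
\min\{D(G^L),D(G^R)\}&\text{if }(w(G^L),w(G^R))=(1,1),\\
D(G^L)&\text{if }(w(G^L),w(G^R))=(0,1),\\
D(G^R)&\text{if }(w(G^L),w(G^R))=(1,0),\\
D(G^L)+D(G^R)&\text{if }(w(G^L),w(G^R))=(0,0).
\end{cases}
\end{equation}
The two subgames of $G_{n+1}$ are independent copies of $G_n$, and they remain independent given their winners. The first case is the event $w(G_{n+1})=0$. By Proposition~\ref{pro:win}, the other cases have probabilities $\varphi^3,\varphi^3,\varphi^4$, which become $\varphi^2,\varphi^2,\varphi^3$ given $w(G_{n+1})=1$. Thus
\begin{align}
b_{n+1}(d)&=a_n(d)^2,\label{eq:b}\\
a_{n+1}(d)&=2\varphi^2b_n(d)+\varphi^3\Pr[B_n+B_n'>d],\label{eq:a}
\end{align}
where $B_n$ and $B_n'$ are independent, each distributed as $D(G_n)$ given $w(G_n)=0$. By \eqref{eq:b}, $b_n(d)\to\xi_d^2$, and so
\[
F_n(d)=1-\varphi a_n(d)-\varphi^2b_n(d)\longrightarrow1-\varphi\xi_d-\varphi^2\xi_d^2.
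\]

\emph{The number $\xi_d$ is a root.} Let $q_n(r)=\Pr[B_n\le r]$. Then $q_n(0)=0$, and $q_n(r)=1-b_n(r)\to1-\xi_r^2$ for $r\ge1$. Conditioning on $B_n=r$ gives
\begin{align*}
\Pr[B_n+B_n'\le d]&=\sum_{r+s=d}\bigl(q_n(r)-q_n(r-1)\bigr)\,q_n(s)\\
&=\sum_{r+s=d}q_n(r)q_n(s)-\sum_{r+s=d-1}q_n(r)q_n(s).
\end{align*}
The sums are finite, so $\Pr[B_n+B_n'>d]\to H(d)$. In the limit, \eqref{eq:a} reads
\begin{equation}\label{eq:xi}
\xi_d=2\varphi^2\xi_d^2+\varphi^3H(d).
\end{equation}

\emph{It is the smaller root, and it lies in $(0,1)$.} We have $a_0(1)=b_0(1)=0$. The bounds $a_n(1)\le\varphi/2$ and $b_n(1)\le\varphi^2/4$ pass from $n$ to $n+1$ by \eqref{eq:b} and \eqref{eq:a}, because
\[
2\varphi^2\cdot\frac{\varphi^2}{4}+\varphi^3=\frac{\varphi}{2}\,(\varphi^3+2\varphi^2)=\frac{\varphi}{2}.
\]
Hence $\xi_d\le\xi_1\le\varphi/2<1/2$. The two roots add up to $1/(2\varphi^2)>1$, so $\xi_d$ is the smaller one. Lastly, the game of depth $2d$ with all payoffs $1$ has positive probability, is won by the starting player, and has fragility $2^d>d$ by \eqref{eq:D}. So $\xi_d\ge a_{2d}(d)>0$.
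\end{proof}

\noindent{\bf Proposition~\ref{pro:tail}.} {\it For all $n\ge0$ and $d\ge1$, $F_n(d)\ge F(d)\ge1-\varphi^{d+1}$.}
\begin{proof}
Lemma~\ref{lem:prune} gives $F_n(d)\ge F_{n+1}(d)$, and hence the first inequality. If $B_n+B_n'>2d$, then one of the summands exceeds $d$, so $H(2d)\le2\xi_d^2$. Since $\xi_{2d}\le\xi_d$, equation \eqref{eq:xi} yields
\[
\xi_{2d}\le(2\varphi^2+2\varphi^3)\,\xi_d^2=2\varphi\,\xi_d^2.
\]
Thus the nonincreasing sequence $y_d=2\varphi\xi_d$ satisfies $y_{2d}\le y_d^2$ and $y_1\le\varphi^2$. Taking $k$ with $2^k\le d<2^{k+1}$, we conclude that
\[
1-F(d)=\varphi\xi_d+(\varphi\xi_d)^2\le y_d\le y_{2^k}\le\varphi^{2^{k+1}}\le\varphi^{d+1}.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}
\bibitem{AlB} D. J. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Annals of Applied Probability} 15 (2005), 1047--1110.

\bibitem{AMH} L. V. Allis, M. van der Meulen and H. J. van den Herik. Proof-number search. \emph{Artificial Intelligence} 66 (1994), 91--124.

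\bibitem{AB} I. Arieli and Y. Babichenko. Random extensive form games. \emph{Journal of Economic Theory} 166 (2016), 517--535.

\bibitem{KM} D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. \emph{Artificial Intelligence} 6 (1975), 293--326.

\bibitem{LB} U. Larsson and Y. Babichenko. Golden games. arXiv:1909.04231 (2019). Journal version in \emph{Theoretical Computer Science} (2021).

\bibitem{MS} J. B. Martin and R. Stasi\'nski. Minimax functions on Galton--Watson trees. arXiv:1806.07838 (2018).

\bibitem{McA} D. A. McAllester. Conspiracy numbers for min-max search. \emph{Artificial Intelligence} 35 (1988), 287--310.

\bibitem{Pearl} J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. \emph{Artificial Intelligence} 14 (1980), 113--138.
\end{thebibliography}

\end{document}
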